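# Pre-Onset Trajectories under Arbitrary Right Censoring: Identification and Estimation at Every Censoring Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of progressive disease relate an outcome to the time remaining until onset, which is right-censored for most participants. Existing estimators require dropout to be conditionally independent of either the outcome or the onset time. We show that a cohort recruited before onset, with independent entry and additive independent error, needs no assumption on dropout. Under smoothness, monotonicity and a mild aperiodicity condition, the trajectory, the effect of normal aging, the onset hazard and the error distribution are all nonparametrically identified, even if no onset is ever observed. The only exception is a Gompertz hazard, which leaves exactly one parameter undetermined. For linear trajectories we construct a root-$n$ asymptotically normal estimator that is valid under every censoring mechanism; here the only exception is a constant hazard. With normal errors, a refinement comes arbitrarily close to the optimal variance, and that variance is the same at low and high censoring rates.

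*Keywords:* Censored covariate; Delayed entry; Dependent censoring; Identifiability; Huntington disease.

## 1. Introduction

Many regression analyses take as a covariate the time remaining until an event that most participants have not yet had. In *health economics*, spending is related to time until death, to separate the cost of dying from the cost of aging (Zweifel et al., 1999). In *survival studies*, health measurements are aligned backward from failure (Dempsey and McCullagh, 2018). In *Huntington disease*, a composite clinical score (cUHDRS) is related to time until mild cognitive impairment (MCI). Of the PREDICT-HD participants analyzed by Vazquez et al. (2025), 78% left the study before MCI was seen.

To fix notation, a participant enters at age $A$, has onset at age $X>A$, and exits at age $C\ge A$. The outcome at entry is

$$Y=m(X-A)+r(A)+\epsilon, \tag{1}$$

where $m$ is the pre-onset trajectory and $r$ is the effect of normal aging. We observe independent copies of $(A,Y,W,\Delta)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$. All statements are conditional on any other fully observed covariates.

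Current estimators restrict how $C$ relates to $(X,Y)$ given the observed covariates. Lee et al. (2025) take $C$ to be independent of both, and Zhang et al. (2025) require only $C\perp Y\mid X$. Vazquez et al. (2025) require $C\perp X\mid Y$. They recommend maximum likelihood below roughly 60% censoring and augmented inverse probability weighting above it. Under the same restriction, Han et al. (2026) obtain a doubly robust and efficient estimator. Without restrictions, a censored distribution is generally not identified (Tsiatis, 1975), and one turns to copula models (Czado and Van Keilegom, 2023) or to bounds (Fankhauser and Peled, 2026).

Neither conditional independence is secure in Huntington disease. Zhang et al. argue that dropout is driven by nearness to onset, while Vazquez et al. argue that it is driven by the score. If both are right, both assumptions fail.

In this paper, we leave censoring completely unrestricted and use the way the cohort was recruited. As entry age increases, every remaining person moves closer to onset, and those who reach it are no longer eligible. This changes the shape of the outcome distribution in a way that normal aging, which only shifts it, cannot imitate. Our main result is that the change in shape determines the whole model unless the onset hazard is Gompertz. We then develop root-$n$ inference for linear trajectories and determine its best possible variance.

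The closest earlier ideas come from other problems. Refreshment samples can correct for nonignorable attrition (Hirano et al., 2001), but they measure the variable that attrition hides, whereas our entrants need never reveal $X$. Without the constraint $X>A$ and the term $r$, (1) is a Berkson error model. Wang (2004) treats that model with a parametric regression function, and Schennach (2013) treats it with an additional instrument. Identification outside an explicit family is familiar from classical measurement error (Reiersøl, 1950; Schennach and Hu, 2013). None of these results covers (1), where $A$ has an unknown direct effect and the information comes from truncation.

Section 2 shows what unrestricted censoring destroys. Section 3 gives the identification theorem and the estimators. Section 4 relates them to Huntington disease, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

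## 2. A cautionary note on unrestricted censoring

A *censoring mechanism* is any conditional distribution of $C\in[A,\infty]$ given $(A,Y,X)$. Its *rate* is $\operatorname{pr}(\Delta=0)$. The value $C=A$ represents a participant who never returns after baseline.

One might expect a low rate to make the mechanism unimportant. In fact, very little censoring can remove all the information that follow-up has for separating nearby models.

**Proposition 1.** *Let $P_1,\dots,P_J$ be distributions of $(A,Y,X)$ with pairwise total variation distances at most $\delta$. There are mechanisms, one for each $P_j$ and each with rate at most $2J\delta$, under which the distribution of $(W,\Delta)$ given $(A,Y)$ does not depend on $j$.*

It follows that something must replace the assumption on censoring.

**Proposition 2.** *Suppose $Y=\beta(X-A)+\epsilon$, where $\beta\neq0$, $\epsilon$ is normal and independent of $(A,X)$, and the density of $X$ given $A$ is unrestricted. For any $c>0$, no estimator of $\beta$ is consistent throughout this model under all mechanisms with rate at most $c$.*

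## 3. Identification and estimators for arbitrary censoring

### 3.1 Identification of nonparametric trajectories

Let $I=[a_0,a_1]$ be any interval of entry ages, however short. "Smooth" means infinitely differentiable; we do not assume analyticity.

**(A1)** $A$ has a positive density $f_A$ on $I$. Given $A=a$, $X$ has density $f(x)/S(a)$ for $x>a$. Here $f$ is smooth, positive and integrable on $[a_0,\infty)$, and $S(x)=\int_x^\infty f$. The hazard is $\lambda=f/S$.

**(A2)** The error is independent of $(A,X)$ and has an arbitrary distribution $G$, which absorbs the intercept. The function $r$ is continuous, with $\int_I r=0$.

**(A3)** The function $m$ is smooth on $[0,\infty)$, with $m(0)=0$. For some $T\in(0,\infty]$, $m'>0$ on $[0,T)$ and $m'=0$ on $[T,\infty)$.

Condition (A1) is the usual quasi-independence assumption for delayed entry (Tsai, 1990). Condition (A3) says that decline begins $T$ years before onset, where $T$ is unknown. We call $(m,r,\lambda,G)$ a *structure* if it satisfies (A1)–(A3). The last condition is imposed on the true structure only.

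**(A4)** The function $f'/f$ is nonconstant on $I$, and so is $a\mapsto f(a+t)/f(a)$ for each $t\in(0,T)$.

Every strictly log-concave $f$ satisfies (A4). So does every analytic $f$ with a nonperiodic hazard, because constancy on $I$ would extend to the half-line. This covers the normal, logistic, lognormal and Gompertz families, and the nonexponential Weibull and gamma families.

**Theorem 1.** *Assume (A1)–(A4).*

*(i) Suppose $\log\lambda$ is not affine on $[a_0,a_1+T)$. Then every structure giving the same distribution of $(A,Y)$ has the same $m$, $T$, $r$ and $G$, and the same hazard on $[a_0,a_1+T)$. These quantities are therefore identified under every censoring mechanism, including those with rate one.*

*(ii) Suppose instead that $\lambda(x)=be^{kx}$ on that interval, so that $k\ne0$ by (A4). Put*

$$q_\kappa(t)=k^{-1}\log\{1+\kappa(e^{kt}-1)\}.$$

*A structure $(\tilde m,\tilde r,\tilde\lambda,\tilde G)$ gives the same distribution of $(A,Y)$ if and only if $\tilde r=r$, $\tilde G=G$ and, for some $\kappa>0$,*

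$$\tilde T=q_\kappa(T-),\qquad \tilde m\circ q_\kappa=m\ \text{ on }[0,T),\qquad \tilde\lambda(x)=be^{kx}/\kappa\ \text{ on }[a_0,a_1+\tilde T).$$

*Such a structure exists for every $\kappa\in(0,1)$. If $G$ has a density, then for every $c>0$ identification fails even when mechanisms are restricted to rate at most $c$.*

In case (i), data without a single observed onset determine how many years before onset the decline begins and how fast it proceeds.

For estimation, write $\varphi(s,a)=E(e^{isY}\mid A=a)$ under a candidate structure. Fix $s_1>0$ and minimize

$$\frac1n\sum_{j=1}^n\int_0^{s_1}\left|e^{isY_j}-\varphi(s,A_j)\right|^2ds. \tag{2}$$

**Corollary 1.** *In case (i) of Theorem 1, $\operatorname{pr}(\Delta=1\mid A,Y,X)$ is identified on $\{X-A<T\}$. Suppose also that (2) is minimized over a set of structures that contains the truth and is compact for locally uniform convergence of $(m,r,\lambda)$ and weak convergence of $G$. Then, almost surely, $\widehat m\to m$ and $\widehat r\to r$ locally uniformly, and $\widehat\lambda\to\lambda$ locally uniformly on $[a_0,a_1+T)$.*

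### 3.2 A root-$n$ estimator for linear trajectories

We now replace (A3) and (A4) by the following condition.

**(A5)** $m(u)=\beta u$ with $\beta>0$; $r$ and $f_A$ are Lipschitz; and $E|X|$ and $E|\epsilon|$ are finite.

Scale $f$ so that $\int_I S=1$. Put $\gamma(s)=Ee^{is\epsilon}$ and $\tau(s)=is\beta\gamma(s)\int_{a_1}^\infty e^{is\beta x}S(x)\,dx$. Integration by parts shows that $\tau$ is Lipschitz and that, with $\theta=(\beta,r,S,\gamma,\tau)$,

$$\varphi_\theta(s,a)=e^{isr(a)}\left[\gamma(s)+\frac{e^{-is\beta a}}{S(a)}\left\{\tau(s)+is\beta\gamma(s)\int_a^{a_1}e^{is\beta x}S(x)\,dx\right\}\right]. \tag{3}$$

We treat $\gamma$ and $\tau$ as free complex functions on $[0,s_1]$. This avoids both deconvolution and extrapolation of the onset distribution.

Let $\Theta_L$ consist of all $\theta$ such that:

- the functions $r,S$ on $I$ and $\gamma,\tau$ on $[0,s_1]$ have supremum norms and Lipschitz constants at most $L$;
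- $1/L\le\beta\le L$, $S\ge1/L$, and $S'\le-1/L$ almost everywhere;
- $\int_I r=0$ and $\int_I S=1$.

Take any $L$ for which the true value $\theta_0$ lies in $\Theta_{L/2}$, and let $\widehat\theta$ minimize (2) over $\Theta_L$.

**Theorem 2.** *Assume (A1), (A2) and (A5).*

*(i) If $\lambda$ is not constant on $[a_1,\infty)$, then under every censoring mechanism*

$$n^{1/2}(\widehat\beta-\beta)\to_d\operatorname{Normal}(0,V),\qquad 0<V<\infty.$$

*The variance, given after (S7), does not depend on $L$. The nonparametric bootstrap consistently estimates this distribution.*

*(ii) If $\lambda$ is constant on $[a_0,\infty)$ and $G$ has a density, then for every $c>0$, $\beta$ is not identified over mechanisms with rate at most $c$.*

A hazard covered by neither part falls under (i) after lowering $a_1$ and omitting older entrants. Exponential onset is thus the only obstruction to root-$n$ estimation.

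### 3.3 Efficiency at low and high censoring rates

Suppose that $\epsilon\sim\operatorname{Normal}(\alpha,\sigma^2)$ with $\sigma>0$, as in Vazquez et al. (2025). Compute $\widehat\theta$ with $\gamma(s)=\exp(is\alpha-\sigma^2s^2/2)$, where $(\alpha,\sigma^2)$ ranges over a compact rectangle with the truth in its interior. For a function $h(s,a)$, define

$$\psi_\theta[h](Y,A)=\operatorname{Re}\int_0^{s_1}\{e^{isY}-\varphi_\theta(s,A)\}\,\overline{h(s,A)}\,ds.$$

List the monomials $s^ja^k$ and $is^ja^k$ as $h_1,h_2,\dots$. Let $\xi$ be the vector of sample means of $\psi_{\widehat\theta}[h_1],\dots,\psi_{\widehat\theta}[h_K]$. Let $\widehat\Sigma$ consistently estimate the asymptotic covariance of $n^{1/2}(\widehat\beta-\beta,\xi)$, for example from bootstrap interquartile ranges of the coordinates and their pairwise sums. The augmented estimator is

$$\widetilde\beta=\widehat\beta-\widehat\Sigma_{\beta\xi}\,(\widehat\Sigma_{\xi\xi}+K^{-1}\mathrm{Id})^{-1}\xi .$$

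Approaching efficiency through characteristic functions is an idea from parametric estimation (Feuerverger and McDunnough, 1981).

Let $V_{\rm eff}$ be the semiparametric variance bound for $\beta$ based on $(A,Y)$ alone, with $\alpha$, $\sigma$, $r$ and $f$ unknown.

**Theorem 3.** *Assume the conditions of Theorem 2(i), normal errors and $E(X^2)<\infty$. Then $V_{\rm eff}<\infty$, and the following hold.*

*(i) Under every censoring mechanism, $\widetilde\beta$ is regular and asymptotically normal. Its asymptotic variance $V_{s_1,K}$ satisfies $\lim_{s_1\to\infty}\lim_{K\to\infty}V_{s_1,K}=V_{\rm eff}$.*

*(ii) For every $\varepsilon>0$ there are a smooth submodel $\{P_t\}$ through the truth, with slopes $\beta_t$, and a finite set $\mathcal F\subset\mathbb R$ with the following property. For every $c>0$ and every estimator $\check\beta$ based on $(A,Y,W,\Delta)$,*

$$\liminf_{n\to\infty}\ \max_{t\in n^{-1/2}\mathcal F}\ \sup\ nE_t(\check\beta-\beta_t)^2\ \ge\ V_{\rm eff}-\varepsilon,$$

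*where the supremum is over mechanisms with rate at most $c$.*

Under unrestricted censoring, then, the best guaranteed asymptotic precision is the same at 1% censoring as at 100%.

## 4. Implications for Huntington disease

The simulations of Vazquez et al. (2025) draw entry age independently of onset age, and their application keeps only participants free of MCI at baseline. Condition (A1) combines these two features. Their cUHDRS model is (1) with $r=0$ and $\beta=-\beta_{\rm TTMCI}$, and their Weibull onset model meets our conditions unless its shape is one.

Their covariates are CAG repeat length, years of education and sex, each of which takes finitely many values. Theorem 2 applies within each stratum, so their slope is root-$n$ estimable with no assumption on dropout. Theorem 1 further removes linearity and separates disease progression from aging.

The results also make assumptions on dropout testable. An estimator that relies on $C\perp X\mid Y$, or on $C\perp Y\mid X$, must agree asymptotically with $\widehat\beta$ if its assumptions and ours both hold. Corollary 1 identifies the probabilities that a weighting estimator is trying to model.

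## 5. Discussion

We have exchanged assumptions on exit for an assumption on entry, and Proposition 2 shows that some exchange is unavoidable. The estimators reviewed in Section 1 can let onset depend on entry age, so their models and ours are not nested. Condition (A1) can fail through birth-cohort effects or symptom-driven volunteering. Condition (A2) excludes errors whose spread changes as onset approaches.

The guarantees are asymptotic, and we report no simulations or data analysis. The bound $V_{\rm eff}$ may be large when the noise is large or the hazard is nearly constant. Where an assumption on dropout is credible, follow-up data should be used. We prove consistency, but no rate, for nonparametric trajectories, and we study efficiency only for normal errors.

---

# Supplementary Material

We write $\lesssim$ for inequality up to a constant factor. We use the following consequence of Schwarz reflection several times.

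**(F)** A function that is continuous on the closed upper half-plane, holomorphic in its interior, and zero on a real interval is identically zero.

The characteristic function of a variable that is bounded below extends to the upper half-plane with these two regularity properties.

## S1. Proofs of Propositions 1 and 2

Write $P_j=Q_jK_j$, where $Q_j$ is the distribution of $(A,Y)$ and $K_j$ is the conditional distribution of $X$. Let $K_0=\min_jK_j$ be the largest measure dominated by every $K_j$, for each $(a,y)$.

Under $P_j$, set $C=\infty$ with probability $(dK_0/dK_j)(X)$, and $C=A$ otherwise. Given $(A,Y)$, uncensored values then have subdistribution $K_0$, and all other participants have $W=A$. This does not depend on $j$. With $\|\cdot\|$ denoting total variation distance, the rate is at most

$$\sum_l\int\|K_j-K_l\|\,dQ_j=\sum_l\|P_j-Q_jK_l\|\le\sum_l\left(\|P_j-P_l\|+\|Q_l-Q_j\|\right)\le2J\delta .$$

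This proves Proposition 1.

For Proposition 2, replace $(\beta,X-A)$ by $(\beta/\kappa,\kappa(X-A))$. The distribution of $(A,Y)$ is unchanged. As $\kappa\to1$, the distribution of $(A,Y,X)$ converges in total variation, because dilation and translation are continuous in $L^1$. For $\kappa\ne1$ close to one, Proposition 1 gives mechanisms with rate at most $c$ and identical observed distributions. ∎

## S2. Proof of Theorem 1: Identification

Give the true structure index 1, and give index 2 to a structure with the same distribution of $(A,Y)$. Let $\mu_{j,a}$ be the distribution of $m_j(X-a)$ given $A=a$, with characteristic function $\widehat\mu_{j,a}$. Let $\gamma_j$ be the characteristic function of $G_j$.

### S2.1 Removing the error

For almost every $a\in I$, and hence by continuity for every $a\in I$,

$$\gamma_1(s)e^{isr_1(a)}\widehat\mu_{1,a}(s)=\gamma_2(s)e^{isr_2(a)}\widehat\mu_{2,a}(s).$$

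We cross-multiply the identities at $a$ and $a_0$, as in blind channel identification (Xu et al., 1995). Since $\gamma_1\gamma_2\ne0$ near zero,

$$e^{is\{r_1(a)+r_2(a_0)\}}\widehat\mu_{1,a}\widehat\mu_{2,a_0}=e^{is\{r_1(a_0)+r_2(a)\}}\widehat\mu_{1,a_0}\widehat\mu_{2,a}$$

for small $s\ge0$. By (F), this holds for all $s$.

Each $\mu_{j,a}$ has left endpoint zero. Comparing left endpoints shows that $r_1-r_2$ is constant, so $r_1=r_2$ by the normalization. Therefore $\mu_{1,a}*\mu_{2,a_0}=\mu_{1,a_0}*\mu_{2,a}$.

Let $M=\min(\sup m_1,\sup m_2)$. On $[0,M)$, $\mu_{j,a}$ has a smooth distribution function $P_{j,a}$ and density $p_{j,a}$, with $p_{j,a}(0)>0$. The equation $P_{2,a_0}=H*p_{1,a_0}$ on $[0,M)$ is equivalent to

$$p_{2,a_0}=p_{1,a_0}(0)H+H*p_{1,a_0}'.$$

This Volterra equation of the second kind has a unique solution $H$. It is smooth, and $c=H(0)>0$.

The cross relation gives $p_{1,a_0}*(P_{2,a}-H*p_{1,a})=0$ on $[0,M)$. The same uniqueness then gives $P_{2,a}=H*p_{1,a}$ for every $a\in I$.

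Put $t_M=\sup\{t:m_1(t)<M\}\le T_1$ and $q=m_2^{-1}\circ m_1$ on $[0,t_M)$. We have shown that, for $a\in I$ and $t<t_M$,

$$\frac1{S_2(a)}\int_0^{q(t)}f_2(a+u)\,du=\frac1{S_1(a)}\int_0^tH\{m_1(t)-m_1(u)\}f_1(a+u)\,du. \tag{S1}$$

The main task is to prove that $H\equiv1$.

### S2.2 Behavior at onset

Let $\kappa=q'(0)>0$ and $\ell_j=f_j'/f_j=\lambda_j'/\lambda_j-\lambda_j$. Differentiate (S1) once, twice and three times at $t=0$, and divide the last two identities by the first. On $I$, with constants $c_1,\dots,c_4$,

$$\kappa\lambda_2=c\lambda_1,\qquad \kappa\ell_2=\ell_1+c_1,\qquad \kappa^2(\ell_2'+\ell_2^2)+c_2\ell_2=\ell_1'+\ell_1^2+c_3\ell_1+c_4.$$

The first identity gives $\ell_2=\ell_1+(1-c/\kappa)\lambda_1$. Substituting this into the second, and the second into the third, yields

$$(\kappa-1)\ell_1+(\kappa-c)\lambda_1=c_1,\qquad(\kappa-1)\ell_1'=c_5\ell_1+c_6. \tag{S2}$$

By (A4), $\ell_1$ is nonconstant on $I$, and hence so is $\lambda_1$. If $\kappa=1$, (S2) forces $c=1$.

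If $\kappa\ne1$, then $\ell_1=k-d\lambda_1$ for a constant $k$, where $d=(\kappa-c)/(\kappa-1)\ne0$. Hence

$$\lambda_1'=\lambda_1(\ell_1+\lambda_1)=k\lambda_1+(1-d)\lambda_1^2.$$

The second equation of (S2) makes $\lambda_1'$ an affine function of $\lambda_1$. Since $\lambda_1$ takes infinitely many values, $d=1$.

In all cases, therefore, $H(0)=1$ and $\lambda_2=\lambda_1/\kappa$ on $I$. Moreover, either $\kappa=1$, or $\lambda_1(x)=be^{kx}$ on $I$ with $k\ne0$. When $\kappa=1$ we set $q_\kappa(t)=t$.

### S2.3 Continuation away from onset

Suppose $H=1$ on $[0,m_1(t_0)]$ for some $t_0\in[0,t_M)$. We show that $H=1$ on a longer interval.

By (S1),

$$\int_a^{a+q(t)}\lambda_2=\int_a^{a+t}\lambda_1\qquad(a\in I,\ t\le t_0). \tag{S3}$$

If $t_0>0$, differentiating in $t$ and in $a$ gives

$$\lambda_2\{a+q(t)\}q'(t)=\lambda_1(a+t),\qquad \lambda_1(a+t)\{1/q'(t)-1\}=(1/\kappa-1)\lambda_1(a).$$

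There are two cases.

- If $\kappa=1$, then $q(t)=t$ for $t\le t_0$, and $\lambda_2=\lambda_1$ on $[a_0,a_1+t_0]$.
- If $\kappa\ne1$, then $\lambda_1(a+t)$ and $\lambda_2\{a+q(t)\}$ are proportional to $e^{ka}$ for each $t\le t_0$. Thus $\lambda_1(x)=be^{kx}$ on $[a_0,a_1+t_0]$, $\lambda_2(x)=be^{kx}/\kappa$ on $[a_0,a_1+q(t_0)]$, and $q=q_\kappa$ on $[0,t_0]$.

For $t_0=0$ these conclusions hold by Section S2.2.

Fix $a\in[a_0,a_1)$ and take $t$ slightly above $t_0$. Put $\delta=q_\kappa^{-1}\{q(t)\}-t$, which vanishes at $t_0$. The points $a+q(t)$ and $a+t+\delta$ remain in the intervals just described. The left side of (S1) therefore equals $\int_0^{t+\delta}f_1(a+u)\,du/S_1(a)$. With $h=H-1$,

$$\int_t^{t+\delta}f_1(a+u)\,du=\int_0^th\{m_1(t)-m_1(u)\}f_1(a+u)\,du .$$

Divide by $f_1(a+t)$, and put $v=m_1(t)$, $v_0=m_1(t_0)$ and $w=m_1^{-1}$. Regard $\delta$ as a function of $v$. Taylor's formula gives a smooth function $R_a$ such that

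$$\delta+\delta^2R_a(v)=\int_{v_0}^vh(x)\Gamma_a(v,x)\,dx,\qquad \Gamma_a(v,x)=w'(v-x)\frac{f_1\{a+w(v-x)\}}{f_1\{a+w(v)\}}. \tag{S4}$$

Let $N(v)=\max_{[v_0,v]}|h|$. The factor $1+\delta R_a$ is smooth and equals one at $v_0$. So, for $v$ near $v_0$, (S4) implies

$$|\delta|\lesssim(v-v_0)N(v),\qquad|\delta'|\lesssim N(v).$$

Now take two ages $a,a'<a_1$ and put $\Gamma=\Gamma_a-\Gamma_{a'}$. Since $\Gamma(v,0)=0$, we have $|\partial_v\Gamma(v,x)|\lesssim x\le v$. On the diagonal,

$$\Gamma(v,v)=w'(0)\left\{\frac{f_1(a)}{f_1(a+t)}-\frac{f_1(a')}{f_1(a'+t)}\right\}.$$

If $t_0>0$, (A4) lets us choose the ages so that this is nonzero at $v_0$. If $t_0=0$, choose them with $\ell_1(a)\ne\ell_1(a')$, so that it has a simple zero at $v=0$. In either case $|\Gamma(v,v)|\gtrsim v$ near $v_0$.

Subtract the two versions of (S4) and differentiate:

$$h(v)\Gamma(v,v)=\{\delta^2(R_a-R_{a'})\}'-\int_{v_0}^vh(x)\,\partial_v\Gamma(v,x)\,dx .$$

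The bounds above give $v|h(v)|\lesssim(v-v_0)N(v)^2+v(v-v_0)N(v)$. Dividing by $v$ and taking maxima,

$$N(v)\lesssim\{N(v)+v-v_0\}N(v).$$

The factor in braces tends to zero as $v\downarrow v_0$. Hence $N=0$ on a right neighborhood of $v_0$.

Since $H$ is continuous and $H(0)=1$, it follows that $H\equiv1$ on $[0,M)$. Consequently (S3) and the two cases above hold for every $t_0<t_M$.

### S2.4 Conclusion

Both hazards have infinite integral. By (S3), $t_M$ and $q(t_M-)$ are therefore both infinite or both finite. If they are infinite, $T_1=T_2=\infty$.

If they are finite, the definition of $M$ makes one of $m_1'(t_M)$ and $m_2'\{q(t_M-)\}$ zero. Since $m_1'=(m_2'\circ q_\kappa)q_\kappa'$ and $0<q_\kappa'(t_M)<\infty$, both are zero.

In either case $t_M=T_1$, $q(t_M-)=T_2$ and $\sup m_1=\sup m_2$. Together with $H\equiv1$, this gives $\mu_{1,a}=\mu_{2,a}$. By (F), their characteristic function vanishes on no interval. So $\gamma_1=\gamma_2$ on a dense set, and $G_1=G_2$.

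If $\kappa\ne1$, Section S2.3 shows that $\log\lambda_1$ is affine on $[a_0,a_1+T_1)$. This proves (i) and the necessity in (ii). Sufficiency follows from

$$\int_a^{a+q_\kappa(t)}\frac{be^{kx}}{\kappa}\,dx=\int_a^{a+t}be^{kx}\,dx.$$

For existence, let $\kappa<1$, so that $q_\kappa(t)\le t$. Take $\tilde\lambda=\lambda/\kappa$ and $\tilde m=m\circ q_\kappa^{-1}$, continued as a constant beyond $q_\kappa(T)$ if $T<\infty$. If $T=\infty$, then $k>0$ and $q_\kappa$ maps onto $[0,\infty)$.

When $G$ has a density, the resulting distribution of $(A,Y,X)$ converges to the true one in total variation as $\kappa\uparrow1$, by Scheffé's lemma and continuity of translation. Proposition 1 gives the last assertion. ∎

### S2.5 Proof of Corollary 1

The probability of being uncensored is the Radon–Nikodym derivative of the observed uncensored subdistribution with respect to the distribution of $(A,Y,X)$. The latter is identified on $\{X-A<T\}$.

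Each summand of (2) is bounded and continuous in the structure, so the strong law holds uniformly over the compact set. Every limit point of the minimizers therefore has the true $\varphi$ on $[0,s_1]\times I$. The proof above used only small $s\ge0$ to identify $m$, $r$ and $\lambda$. ∎

## S3. Proof of Theorem 2: Consistency and asymptotic normality

For (ii), the rescaling in the proof of Proposition 2 replaces a constant hazard by another constant hazard, so it preserves (A1). We now assume the conditions of (i).

### S3.1 Identification on $\Theta_L$

**Lemma 1.** *If $bf(a+u)/f(a)-dS(a+u)/S(a)$ does not depend on $a\in I$ for any $u\ge0$, then $b=d=0$.*

*Proof.* Suppose $(b,d)\ne(0,0)$. We show that $\lambda$ is constant on $[a_0,\infty)$, contrary to assumption. If $b=0$ or $d=0$, logarithmic differentiation in $a$ shows that $\lambda$ or $\ell=f'/f$ is constant there, and either suffices.

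Otherwise take $b=1$. The first two derivatives in $u$ at zero show that, on $I$, $\ell+d\lambda$ is a constant $k$ and $\ell'+k\ell$ is constant. Since $\lambda'=\lambda\{k+(1-d)\lambda\}$, it follows that $(1-d)\lambda^2+2k\lambda$ is constant. A nonconstant $\lambda$ would force $d=1$ and $k=0$, and hence $\lambda'=0$. So $\lambda$ equals a constant $l$ on $I$.

The hypothesis now says that $e^{lx}\{S'(x)+dlS(x)\}$ is constant on $[a_0,\infty)$. By uniqueness for this linear equation, $S$ is proportional to $e^{-lx}$ throughout. ∎

Differentiating (3) gives, for every $\theta\in\Theta_L$ and almost every $a$,

$$\partial_a\varphi_\theta=\{\lambda-is(\beta-r')\}\varphi_\theta-\lambda e^{isr}\gamma,\qquad\lambda=-S'/S. \tag{S5}$$

This is a balance equation of the type introduced by McKendrick (1926).

At the truth, write $\chi_a(s)=E\{e^{is\beta(X-a)}\mid A=a\}$, so that $\varphi=e^{isr}\gamma\chi_a$. At $s=i\zeta/\beta$ with $\zeta>0$, the quantities $\chi_a$ and $(1-\chi_a)/\zeta$ are the Laplace transforms of $f(a+\cdot)/S(a)$ and $S(a+\cdot)/S(a)$, respectively.

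**Lemma 2.** *If $\tilde\theta\in\Theta_L$ and $\varphi_{\tilde\theta}=\varphi_{\theta_0}$, then $\tilde\theta=\theta_0$.*

*Proof.* Put $\delta=\tilde r-r$ and $w=(\beta-\tilde\beta+\delta')/\beta$. We consider only ages at which all derivatives exist; these have full measure. Subtracting the two versions of (S5) gives, for small $s$,

$$\frac{\tilde\gamma(s)}{\gamma(s)}=\frac{e^{-is\delta(a)}}{\tilde\lambda(a)}\left[\lambda(a)-\{\lambda(a)-\tilde\lambda(a)-is\beta w(a)\}\chi_a(s)\right].$$

By (F), the right side is also free of $a$ at $s=i\zeta/\beta$. Divide by $\zeta$ and invert the Laplace transform. We find that $n_a\{\cdot+\delta(a)/\beta\}$ is the same function for every $a$, where $n_a(u)=0$ for $u<0$ and

$$n_a(u)=1+\frac{\{\lambda(a)-\tilde\lambda(a)\}S(a+u)-w(a)f(a+u)}{\tilde\lambda(a)S(a)}\qquad(u\ge0).$$

Suppose every $n_a$ is twice continuously differentiable at zero. The conditions $n_a(0+)=n_a'(0+)=n_a''(0+)=0$ give $w=1$, $\tilde\lambda-\lambda=\ell$ and $\ell'=0$. So $\ell$ is a constant $k$ on $I$, and $n_a'(u)$ is proportional to $kf(a+u)-f'(a+u)$.

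Let $x^*=\sup\{x:f'=kf\text{ on }[a_0,x]\}$, which is finite by assumption. The support of the common function starts at $x^*-a-\delta(a)/\beta$, so $\delta'=-\beta$. But $w=1$ means $\delta'=\tilde\beta>0$, a contradiction.

The common function therefore has exactly one singular point, which must be $-\delta(a)/\beta$ for every $a$. Thus $\delta$ is constant, hence zero, and $w=1-\tilde\beta/\beta$.

Since $n_a(0+)=\lambda(a)\tilde\beta/\{\tilde\lambda(a)\beta\}$ is constant, $\tilde\lambda=\omega\lambda$ for a constant $\omega$. Then

$$\omega\{1-n_a(u)\}=w\,\frac{f(a+u)}{f(a)}-(1-\omega)\frac{S(a+u)}{S(a)},$$

and Lemma 1 gives $w=0$ and $\omega=1$. Hence $\tilde\beta=\beta$ and $\tilde S=S$. Finally, (S5) gives $\tilde\gamma=\gamma$, and (3) gives $\tilde\tau=\tau$. ∎

### S3.2 The derivative of the model

Let $\mathbb H$ be the complex $L^2$ space on $[0,s_1]\times I$ with measure $ds\,f_A(a)\,da$. Let

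$$\mathbb U=\mathbb R\times L^2(I)^2\times L^2([0,s_1];\mathbb C)^2,$$

with elements $v=(\dot\beta,\dot r,\dot S,\dot\gamma,\dot\tau)$. We regard both as real Hilbert spaces. Let $\mathbb V\subset\mathbb U$ be defined by $\int_I\dot r=\int_I\dot S=0$. Write $D_\theta v$ for the directional derivative of (3), and $D=D_{\theta_0}$.

**Lemma 3.** *We have $\|Dv\|\gtrsim\|v\|$ on $\mathbb V$. For each $b\in\mathbb U$ with Lipschitz components, there is a unique $v_b\in\mathbb V$ such that $\langle Dv_b,Dv\rangle=\langle b,v\rangle$ for all $v\in\mathbb V$. It has Lipschitz components.*

*Proof.* By (3), there are Lipschitz functions $g_1,\dots,g_6$ of $(s,a)$ such that

$$Dv=\underbrace{g_1\dot r(a)+g_2\dot S(a)}_{D_1v}+\underbrace{g_3\dot\gamma(s)+g_4\dot\tau(s)}_{D_2v}+\underbrace{g_5\int_a^{a_1}e^{is\beta x}\dot S(x)\,dx+g_6\dot\beta}_{D_3v}.$$

*Decomposition.* Here $g_1=is\varphi$ and $g_2=-(\varphi-e^{isr}\gamma)/S$. For each $a$, these are linearly independent over $\mathbb R$ as functions of $s$. Otherwise (F) would give $\chi_a(s)=(1-isx)^{-1}$ for a real $x$, and $\lambda$ would be constant beyond $a$.

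For each $s$, $g_3$ and $g_4$ are linearly independent over $\mathbb C$ as functions of $a$, because $\partial_a(g_3/g_4)=-f(a)e^{is\beta a}\ne0$.

Thus $D_1^*D_1$ and $D_2^*D_2$ multiply $(\dot r,\dot S)$ and $(\dot\gamma,\dot\tau)$ by Lipschitz, uniformly positive definite Gram matrices. Let $\mathcal M$ act by these matrices and by the identity on $\dot\beta$, and write $D^*D=\mathcal M+\mathcal K$.

The operator $\mathcal K$ is a sum of integral operators with bounded kernels, so it is compact. It maps $L^2$ functions to bounded functions, and bounded functions to Lipschitz functions. To see this, note the following.

- The operators $D_1^*D_2$ and $D_2^*D_1$ have Lipschitz kernels.
- Both $D_3$ and $D_3^*$ have the two stated mapping properties.
- The operators $D_1,D_2$ and their adjoints preserve boundedness and Lipschitz continuity.

*Regularity.* Any solution $v_b$ satisfies $\mathcal Mv_b=b+b_0-\mathcal Kv_b$, where $b_0\in\mathbb V^\perp$ has constant components. Hence $v_b$ is bounded, and then Lipschitz.

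*Injectivity.* Let $v\in\mathbb V$ and $Dv=0$. By the previous step with $b=0$, $v$ is Lipschitz. We may therefore linearize (S5), with $\dot\lambda=-(\dot S/S)'$. For almost every $a$ and small $s$,

$$\frac{\dot\gamma}{\gamma}=\frac{\dot\lambda}{\lambda}(\chi_a-1)-\frac{is(\dot\beta-\dot r')}{\lambda}\chi_a-is\dot r .$$

By (F), the right side is free of $a$ at $s=i\zeta/\beta$. As $\zeta\to\infty$, $\zeta\chi_a\to\lambda(a)$. The term of order $\zeta$ shows that $\dot r$ is constant, hence zero. The term of order one then shows that $\dot\lambda/\lambda$ is a constant $d$.

Dividing by $\zeta$ and inverting, we find that $(\dot\beta/\beta)f(a+u)/f(a)-dS(a+u)/S(a)$ is free of $a$. Lemma 1 gives $\dot\beta=d=0$. So $\dot S$ is proportional to $S$, and it vanishes by the normalization. Independence of $g_3$ and $g_4$ gives $\dot\gamma=\dot\tau=0$.

*Lower bound.* Suppose unit vectors $v_j\in\mathbb V$ satisfy $Dv_j\to0$. By injectivity they tend weakly to zero, so $\mathcal Kv_j\to0$. Then $\langle\mathcal Mv_j,v_j\rangle\to0$, which is impossible. The Riesz representation theorem now gives existence and uniqueness of $v_b$. ∎

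### S3.3 Consistency

Write $\mathbb P_n$ and $P$ for sample and population means, $Q_\theta$ for a summand of (2), and $e=\theta-\theta_0$. Define the pointwise size

$$|v|=|\dot\beta|+|\dot r(a)|+|\dot S(a)|+|\dot\gamma(s)|+|\dot\tau(s)|+\int_I|\dot S|.$$

Differentiating (3) along segments of the convex set $\Theta_L$ gives

$$|D_\theta v|\lesssim|v|,\qquad|(D_\theta-D)v|\lesssim|e|\,|v|,\qquad|\varphi_\theta-\varphi_{\theta_0}-De|\lesssim|e|^2. \tag{S6}$$

In the supremum norm, $\Theta_L$ is compact with metric entropy $O(1/\varepsilon)$. For fixed bounded $v$ and $h$, the functions $Q_\theta$, $\psi_\theta[h]$, $\psi_\theta[D_\theta v]$ and $\psi_\theta[D_\theta e]$ are uniformly bounded and Lipschitz in $\theta$ in that norm. They have finite bracketing integrals and so form Donsker classes (van der Vaart and Wellner, 1996, Sections 2.5 and 2.7).

Since $P(Q_\theta-Q_{\theta_0})=\|\varphi_\theta-\varphi_{\theta_0}\|^2$, Lemma 2 and compactness show that $\widehat e=\widehat\theta-\theta_0$ satisfies $\|\widehat e\|_\infty\to_p0$. Asymptotic equicontinuity then gives

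$$\|\varphi_{\widehat\theta}-\varphi_{\theta_0}\|^2\le-(\mathbb P_n-P)(Q_{\widehat\theta}-Q_{\theta_0})=o_p(n^{-1/2}).$$

By Lemma 3 and (S6), $\|\widehat e\|\lesssim\|\varphi_{\widehat\theta}-\varphi_{\theta_0}\|+\|\widehat e\|_\infty\|\widehat e\|$. Hence $\|\widehat e\|^2=o_p(n^{-1/2})$.

### S3.4 Asymptotic normality

We perturb toward the truth, following Shen (1997) and Ai and Chen (2003). Take $b$ as in Lemma 3. Because $v_b$ is Lipschitz and $\theta_0\in\Theta_{L/2}$, both $\theta_0\pm\eta v_b$ lie in $\Theta_L$ for some $\eta>0$. The derivative of (2) at $\widehat\theta$ toward either point is nonnegative, so

$$\eta\left|\mathbb P_n\psi_{\widehat\theta}[D_{\widehat\theta}v_b]\right|\le\mathbb P_n\psi_{\widehat\theta}[D_{\widehat\theta}\widehat e].$$

The right side is $o_p(n^{-1/2})$. Its population part is $O(\|\widehat e\|^2)$, and its centered part is $o_p(n^{-1/2})$ by equicontinuity. On the other hand, (S6) and equicontinuity give

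$$\mathbb P_n\psi_{\widehat\theta}[D_{\widehat\theta}v_b]=\mathbb P_n\psi_{\theta_0}[Dv_b]-\langle D\widehat e,Dv_b\rangle+O(\|\widehat e\|^2)+o_p(n^{-1/2}).$$

Writing $\psi=\psi_{\theta_0}$, we conclude that

$$\langle b,\widehat\theta-\theta_0\rangle=\mathbb P_n\psi[Dv_b]+o_p(n^{-1/2}). \tag{S7}$$

Let $v^*$ correspond to $b=(1,0,0,0,0)$. Then (S7) proves asymptotic normality, with $V=E(\psi[Dv^*]^2)<\infty$.

Suppose $V=0$. Since $Y$ has a density given $A$, for almost every $a$ the analytic function $y\mapsto\operatorname{Re}\int_0^{s_1}e^{isy}\overline{Dv^*(s,a)}\,ds$ would be constant. It vanishes at infinity, so Fourier uniqueness would give $Dv^*=0$. This contradicts the definition of $v^*$.

For bounded Donsker classes, the bootstrap empirical process has the same conditional limit as the original process (van der Vaart and Wellner, 1996, Section 3.6). Sections S3.3 and S3.4 therefore give (S7) with the bootstrap empirical measure in place of $\mathbb P_n$. Subtracting the two expansions proves bootstrap consistency. ∎

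## S4. Proof of Theorem 3: Efficiency

Section S3 applies with $(\alpha,\sigma^2)$ in place of $\gamma$. Identification and injectivity are inherited, and the two new coordinates are placed in $D_3$ alongside $\beta$. From now on, $D$ denotes the derivative in this model. Its range is closed, and $\Pi$ denotes the projection onto it.

### S4.1 Attainable influence functions

If $h$ is Lipschitz, so is $D^*h$. By (S6), equicontinuity and (S7) with $b=D^*h$,

$$\mathbb P_n\psi_{\widehat\theta}[h]=\mathbb P_n\psi[h-\Pi h]+o_p(n^{-1/2}).$$

Thus $\widetilde\beta$ is asymptotically linear. The monomials $h_j$ have dense span in $\mathbb H$, and the ridge penalty at any fixed coefficient vector vanishes as $K\to\infty$. Therefore

$$\lim_{K\to\infty}V_{s_1,K}=\inf\left\{E(\psi[h]^2):\ h\in\mathbb H,\ \langle h,Dv\rangle=\dot\beta\ \text{ for all }v\in\mathbb V\right\}. \tag{S8}$$

The sets in (S8) increase with $s_1$, by extending $h$ by zero.

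Let $\mathcal L$ be the space of square-integrable $\rho(Y,A)$ with $E(\rho\mid A)=0$, and put $\widehat\rho(s,a)=E(\rho e^{isY}\mid A=a)$. Then $E(\rho\,\psi[h])=\langle\widehat\rho,h\rangle$.

Consider submodels that perturb $(\beta,\alpha,\sigma^2)$, perturb $r$ by a Lipschitz function, and perturb $S$ by a smooth function with bounded support. Since $E(X^2)<\infty$, they are differentiable in quadratic mean, both for $(A,Y,X)$ and for $(A,Y)$. Let $\mathcal T\subset\mathcal L$ be the closure of their scores based on $(A,Y)$. Scores for $f_A$ are orthogonal to $\mathcal L$ and do not affect the bound.

Each such score satisfies $\widehat\rho=Dv$, where $v$ is the derivative of $\theta$ along the submodel. So every $\psi[h]$ in (S8) is a gradient of $\beta$. This proves regularity and $V_{\rm eff}<\infty$.

It remains to show that the functions $\psi[h]$ with $\Pi h=0$, over all $s_1$, are dense in $\mathcal L\cap\mathcal T^\perp$. The gradients in (S8) then approach the efficient gradient, and (i) follows.

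### S4.2 Density

Let $\rho\in\mathcal L$ be orthogonal to all these functions. We prove that $\rho\in\mathcal T$. For every $s_1$, we have $\widehat\rho=Dv$ on $[0,s_1]\times I$ for some $v$. By injectivity, these representations agree as $s_1$ increases.

Let $g$ be the normal density of $\epsilon$, and put $Y^*=Y-r(A)+\beta A=\beta X+\epsilon$. Given $A=a$, $Y^*$ has density $p_a/S(a)$, where

$$p_a(y)=\int_a^\infty g(y-\beta x)f(x)\,dx .$$

Restricting this integral to $[x,x+(1+|y|)^{-1}]$ shows that $g(y-\beta x)\lesssim(1+|y|)p_a(y)$, uniformly for $a\in I$ and $x\ge a$ in a bounded set. With the same uniformity,

$$\int\frac{g(y-\beta x)^2+g'(y-\beta x)^2}{p_a(y)}\,dy\lesssim1. \tag{S9}$$

Integration by parts gives the score of a perturbation $\dot S$ as

$$\frac{g(Y^*-\beta A)\dot S(A)-\beta\int_A^\infty g'(Y^*-\beta x)\dot S(x)\,dx}{p_A(Y^*)}-\frac{\dot S(A)}{S(A)}.$$

By (S9), this score is continuous in $\dot S\in L^2(I)$, extended by zero beyond $a_1$. The score of $\dot r$ is also continuous in $L^2(I)$. We may therefore subtract from $\rho$ an element of $\mathcal T$ that matches every component of $v$ except $\dot\tau$.

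After this subtraction, (3) shows that $S(a)E(\rho e^{isY^*}\mid A=a)$ does not depend on $a$. Hence

$$\rho=\frac{z(Y^*)}{p_A(Y^*)},\qquad\int z=0,\qquad E(\rho^2)=\int z^2\omega,\qquad\omega(y)=\int_I\frac{f_A(a)}{S(a)p_a(y)}\,da .$$

Functions of this form make up a closed subspace $\mathcal R$ of $\mathcal L$. It contains the scores of all smooth $\dot S$ with compact support in $(a_1,\infty)$, for which $z(y)=-\int g(y-\beta x)\dot S'(x)\,dx$.

Suppose an element of $\mathcal R$ is orthogonal to all these scores. Then $\int z(y)\omega(y)g(y-\beta x)\,dy$ is constant for $x>a_1$. The integral converges absolutely by (S9) and the Cauchy–Schwarz inequality. By completeness of the normal location family, $z\omega$ is constant, so $\int z^2\omega$ is a multiple of $\int z=0$. Thus $\mathcal R\subset\mathcal T$, which proves (i).

### S4.3 The lower bound

By the definition of $V_{\rm eff}$, one of the submodels above has $\beta_t=\beta+t$ and information $\mathcal I$, based on $(A,Y)$, with $\mathcal I^{-1}>V_{\rm eff}-\varepsilon/2$.

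We use the Hájek–Le Cam minimax theorem in the following form (Le Cam, 1986). In a one-dimensional model that is differentiable in quadratic mean at zero with information $\mathcal I>0$, there is a finite set $\mathcal F$ such that every sequence of randomized estimators $\check t$ satisfies

$$\liminf_{n\to\infty}\max_{t\in n^{-1/2}\mathcal F}nE_t(\check t-t)^2\ge\mathcal I^{-1}-\varepsilon/2 .$$

The total variation distances between the distributions of $(A,Y,X)$ indexed by $n^{-1/2}\mathcal F$ tend to zero. For large $n$, Proposition 1 gives mechanisms with rate at most $c$ under which $(W,\Delta)$ can be simulated from $(A,Y)$ without knowing $t$. Under these mechanisms, $\check\beta-\beta$ is a randomized estimator of $t$ based on the baseline data alone. The last display proves (ii). ∎
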